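# Near-Optimal Crowdsourcing for Entity Resolution by Online Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In crowdsourced Entity Resolution (ER), a machine learned model gives each pair of records a match probability, and humans answer pairwise questions until transitivity determines all duplicates. Vesdapunt, Bellare and Dalvi posed the problem of minimizing the expected number of questions. They gave strategies within a factor $O(k)$ of optimal, where $k$ is the number of entities. We show that the problem reduces to online prediction with no loss in the leading constant. For every prior over clusterings, however correlated, inserting records one at a time under the guidance of a forecaster costs at most $1+\varepsilon$ times the optimum, plus a term controlled by $k$ and the forecaster's regret. For the original problem, we construct a polynomial-time forecaster whose regret depends on the effective dimension of the match scores. When all pairs are scored by inner products of $r$-dimensional embeddings, the approximation ratio is $O(r\log n)$ for any number and size of entities, and it tends to $1$ when $k^2r\log n=o(n)$.

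## 1. INTRODUCTION

Entity Resolution (ER) groups the records of a database by the real-world object that they describe. Automatic matchers make mistakes, so many systems let a model score the candidate pairs and leave the final word to humans. Human answers are scarce, and transitivity stretches them: once we know $a=b$ and $a\ne c$, nobody has to be asked about $b$ and $c$. The cost therefore depends on the order of the questions.

Vesdapunt et al. [16] formalized the search for the best order as the CROWD-CC problem. They refuted the claim of Wang et al. [17] that decreasing probability is the optimal order, stated that the problem is NP-hard, and gave two $O(k)$-approximate strategies. These guarantees are the same whether the probabilities are excellent or useless. They also suggested updating the probabilities as answers arrive, and left the analysis open. Two basic questions remained. How many questions does the optimal strategy need? Can an efficient strategy match it?

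The optimal strategy is a powerful competitor. It can compare any two records, abandon a record halfway, or ask a question only for what it reveals about other records. It also has exact inference in a model whose most likely clustering is NP-hard to find. We show that these abilities together are worth at most a factor $1+\varepsilon$ and an explicit additive term. Our contributions are the following.

- We prove a lower bound on every adaptive strategy under an arbitrary prior. Its main term is the sum, over records, of the number of wrong guesses needed to place that record when all the others are already resolved (Section 4).
- We match this bound using any online forecaster of small regret. This also gives a formula for the optimal cost (Section 5.1).
- For every CROWD-CC instance, we give a polynomial-time strategy of cost at most
$$(1+\varepsilon)\,\mathrm{OPT}+O\big(\varepsilon^{-2}\,\mathbb E[\kappa^2]\,(d+\log n)\big),$$
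where $\kappa$ is the number of clusters and $d$ is the effective dimension of the scores (Section 5.2). On some instances it is asymptotically optimal while all three strategies studied in [16] lose a factor $\Omega(k)$ (Section 5.3).
- For every exchangeable data source with boundedly many entities, posterior-guided insertion has ratio tending to 1. With no bound on the entities, the lower limit of its ratio is at most 2 (Section 6).

## 2. SCORES AND THE CROWD

A common matcher maps each record $v$ to a unit vector $e_v\in\mathbb R^r$ and assigns the pair $(u,v)$ the log-odds $\tau\langle e_u,e_v\rangle-b$, with $\tau\ge b$. The matrix of log-odds then has rank at most $r+1$ and a nonnegative diagonal. The errors of such a matcher are systematic, so a few answers can expose many of them.

**EXAMPLE 1.** *A record named* `Coffee Shop` *resembles every café in town but refers to only one of them. An order fixed in advance keeps proposing it as a match for each café record. A strategy that learns from the answers soon stops doing so.*

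Our strategy never computes the posterior over clusterings. It learns to predict where the next record belongs, and we prove that this suffices.

## 3. PROBLEM FORMULATION

We use the model of [16]. The records are $[n]=\{1,\dots,n\}$ with $n\ge2$, and $G=([n],E)$ is the graph of candidate pairs. A *clustering* is a partition of $[n]$ into cliques of $G$. Let $L(G)$ be the set of clusterings, and let $\kappa=\kappa(C)$ be the number of clusters of $C$.

Each edge has a probability $p(u,v)\in(0,1)$, with log-odds $w_{uv}=\ln\frac{p(u,v)}{1-p(u,v)}$. Drawing edges independently and conditioning on transitivity gives
$$\mathbf Q(C)\ \propto\ \exp\Big(\sum_{c\in C}\ \sum_{\{u,v\}\subseteq c}w_{uv}\Big),\qquad C\in L(G).$$

**Strategies.** A question asks whether two records share a cluster, and is answered correctly. A *strategy* is a binary decision tree of questions that identifies every $C\in L(G)$, or a random choice among such trees. A *prior* is any distribution $\mu$ on $L(G)$. We write $\mathrm{cost}(\pi)$ for the expected number of questions of $\pi$, and $\mathrm{OPT}(\mu)$ for its minimum.

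**PROBLEM 1 (CROWD-CC).** *Given $(G,p)$, find a strategy of cost $\mathrm{OPT}(\mathbf Q)$.*

Two facts hold when a strategy stops [16, Lemmas 4 and 5].

- **(F1)** The YES answers connect each cluster.
- **(F2)** If the union of two clusters is a clique of $G$, some pair between them has been asked.

Otherwise a split or a merge would give a second consistent clustering. A strategy with no redundant questions receives exactly $n-\kappa$ YES answers. Its cost is thus $n-\mathbb E\kappa+\mathrm{no}(\pi)$, where $\mathrm{no}(\pi)$ is the expected number of NO answers.

**Guesswork.** For a nonnegative vector $q$, let
$$g(q)=\sum_{a<b}\min\{q(a),q(b)\}.$$
This function is concave. For a probability vector, it is the expected number of wrong guesses when values are tried in decreasing order of probability, which is the best order [11].

Let $C\sim\mu$, and let $C_{-v}$ be $C$ with record $v$ deleted. The *placement* of $v$ is the cluster of $C_{-v}$ that it joins, or "new". Let $P_v$ be the law of the placement given $C_{-v}$, and let $P_v^\circ$ be $P_v$ without the entry "new". Define
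$$\Gamma=\sum_v\mathbb E\,g(P_v^\circ),\qquad \Lambda=\sum_vH(C\mid C_{-v}),\qquad D=H(C)-\Lambda .$$
Here $H$ is entropy in nats. The quantity $D$ is the analogue for clusterings of dual total correlation [2].

We use the standard variational inequality for Kullback–Leibler divergence:
$$\mathbb E_\nu Y\le \mathrm{KL}(\nu\|r)+\ln\mathbb E_r e^{Y}.\tag{1}$$

## 4. COMPLEXITY ANALYSIS

In this section, $\mu$ is any prior supported on clusterings with at most $k$ clusters. We show that every strategy receives nearly $\Gamma$ NO answers, up to an error governed by $D$ and $k$. It suffices to consider deterministic strategies.

### 4.1 From clusters to labels

Give the clusters of $C$ distinct labels from $[k]$, uniformly at random. Let $X_v$ be the label of $v$, and let $q_v$ be its law given the other labels $X_{-v}$.

**LEMMA 2.** *The vector $q_v$ is obtained from $P_v$ by naming each cluster by its label and splitting $P_v(\mathrm{new})$ evenly among the unused labels. Moreover,*
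$$\Gamma\le\sum_v\mathbb E\,g(q_v)\le\Gamma+k^2,\qquad \sum_vH(X_v\mid X_{-v})\ge\Lambda,\qquad H(X)\le H(C)+k\ln k .$$

PROOF. A labeling with clustering $C$ has probability $\mu(C)/\big(k(k-1)\cdots(k-\kappa(C)+1)\big)$. This gives the description of $q_v$.

Pairs that contain an unused label contribute between $0$ and $kP_v(\mathrm{new})$ to $g(q_v)$. The sum $\sum_v\mathbb E P_v(\mathrm{new})$ is the expected number of singletons, which is at most $k$. This proves the first pair of inequalities. Splitting a probability does not decrease entropy, which proves the next one. The last holds because each clustering has at most $k^k$ labelings. □

### 4.2 Nearly independent labels

The next lemma is the core of the lower bound. It shows that comparing unresolved records with each other gains almost nothing when labels are independent, and that this conclusion is stable in relative entropy.

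**LEMMA 3.** *Let $\nu$ be a law on labelings in $[k]^n$ whose clusterings lie in $L(G)$. Let $r=r_1\times\cdots\times r_n$ be a product law with $K=\mathrm{KL}(\nu\|r)<\infty$. For every strategy and every $\eta\in(0,1]$, the number $N$ of NO answers satisfies*
$$(1+\eta)\,\mathbb E_\nu N\ \ge\ (1-\eta)\sum_vg(r_v)-\frac{20kK}{\eta}-\frac{k^2}{2}.$$

PROOF. For $i\in[k]$, let $M_i$ be the set of pairs $\{a,b\}$ of distinct labels with $a+b\equiv i\pmod k$. Each $M_i$ is a matching, and each pair lies in exactly one $M_i$. Let $N_i$ count the questions whose two labels form a pair of $M_i$. Then $N=\sum_iN_i$. Fix $i$, and put $\lambda=\eta/10$.

*A potential.* Partition the labels into *classes*: the pairs of $M_i$ and the remaining single labels. Run the decision tree on $X\sim r$, and condition on the class of every record. At any time, join two records if they have the same class and have been compared. Consider the components of this graph.

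In a two-label class, each component has two labelings consistent with the answers, and they differ by swapping the labels. Answers across classes carry no further information. Since $r$ is a product law, the labelings of different components are conditionally independent given the classes and the answers.

The *uncertainty* of a component is the conditional probability of its less likely labeling. In a one-label class it is $0$. Let $\Phi$ be the sum of all uncertainties, with initial value $\Phi_0$ and final value $\Phi_{\rm end}$.

*One question.* Let $V$ be the change in $(1+\eta)N_i+\Phi$ caused by the next question. We claim that $\mathbb E_r e^{-\lambda V}\le1$, conditionally on the past. We have $V\ge0$ unless the question joins two components of a two-label class, so consider that case.

Let the two uncertainties be $\alpha\ge\beta$. The answer reveals precisely whether exactly one of the components has its less likely labeling. This event has probability $\alpha+\beta-2\alpha\beta\in[\alpha,1/2]$. Hence the probability $z$ of NO satisfies $z\ge\alpha$, whichever of the two outcomes NO corresponds to. The uncertainty $\alpha'$ of the merged component satisfies
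$$\mathbb E\alpha'=\min\{(1-\alpha)(1-\beta),\,\alpha\beta\}+\min\{\alpha(1-\beta),\,\beta(1-\alpha)\}=\beta .$$

Write $V=U-(\alpha+\beta)$, where $U=(1+\eta)\mathbf 1[\mathrm{NO}]+\alpha'\in[0,5/2]$. Then $\mathbb EU=(1+\eta)z+\beta\le3z$, so
$$\mathbb EV\ge\eta z,\qquad \mathbb EV^2\le\mathbb EU^2+(\alpha+\beta)^2\le\tfrac{15}{2}z+2z\le10z .$$
We have $V\ge-1$, and $e^x\le1+x+x^2$ for $x\le1$. Therefore $\mathbb Ee^{-\lambda V}\le1-\lambda\eta z+10\lambda^2z=1$, as claimed.

*Changing the measure.* Applying the claim to successive questions gives
$$\mathbb E_r\exp\big(\lambda(\Phi_0-\Phi_{\rm end}-(1+\eta)N_i)\big)\le1 .$$
The exponent is a function of $X$, so (1) yields
$$\mathbb E_\nu[\Phi_0-\Phi_{\rm end}-(1+\eta)N_i]\le K/\lambda.\tag{2}$$

Under $r$, the variable $\Phi_0$ is a sum of $n$ independent terms in $[0,1/2]$. Its mean is
$$\gamma_i=\sum_v\sum_{\{a,b\}\in M_i}\min\{r_v(a),r_v(b)\}.$$
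Since $e^{-\lambda x}\le1-\lambda(1-\lambda)x$ on $[0,1]$, we have $\mathbb E_r\exp\big(\lambda((1-\lambda)\gamma_i-\Phi_0)\big)\le1$. By (1) again,
$$(1-\lambda)\gamma_i-\mathbb E_\nu\Phi_0\le K/\lambda.\tag{3}$$

Under $\nu$, fact (F1) shows that each final component is a union of clusters. Thus $\Phi_{\rm end}\le k/2$. Adding (2) and (3) gives
$$(1+\eta)\mathbb E_\nu N_i\ge(1-\eta)\gamma_i-20K/\eta-k/2 .$$
Summing over $i$ proves the lemma, because $\sum_i\gamma_i=\sum_vg(r_v)$. □

### 4.3 Arbitrary priors

To reach the setting of Lemma 3, we reveal a few random labels. This conditioning argument is known (see Austin [2]), and we include the form that we need.

**LEMMA 4.** *Let $\eta\in(0,1)$, and let $S$ be a uniformly random set of $m=\lfloor\eta n\rfloor$ records, independent of $X$. Let $\nu$ be the law of $X$ given $S$ and $X_S$, and let $r$ be the product of its marginals. Then $0\le\mathbb E\,\mathrm{KL}(\nu\|r)\le(D+k\ln k)/\eta$.*

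PROOF. Let $h_j$ be the average of $H(X_v\mid X_T)$ over all sets $T$ of size $j$ and all $v\notin T$. Conditioning reduces entropy, so $h_0\ge\dots\ge h_{n-1}$. The chain rule in a random order and Lemma 2 give
$$(m+1)(h_m-h_{n-1})\le\sum_{j=0}^{n-1}(h_j-h_{n-1})=H(X)-\sum_vH(X_v\mid X_{-v})\le D+k\ln k .$$
The chain rule also gives
$$\mathbb E\,\mathrm{KL}(\nu\|r)=(n-m)h_m-\sum_{j=m}^{n-1}h_j\le n(h_m-h_{n-1}).$$
Finally, $m+1\ge\eta n$. □

**THEOREM 5.** *For every prior with at most $k$ clusters, every strategy $\pi$ and every $\eta\in(0,1)$,*
$$\mathrm{no}(\pi)\ \ge\ (1-3\eta)\Gamma-\frac{20k(D+k\ln k)}{\eta^2}-\frac{k^2}{2}.$$

PROOF. Take $S,\nu,r$ from Lemma 4. For fixed $S$ and $v\notin S$ we have $r_v=\mathbb E[q_v\mid X_S]$. Concavity gives $\mathbb Eg(r_v)\ge\mathbb Eg(q_v)$. Each record lies outside $S$ with probability at least $1-\eta$, so Lemma 2 gives $\mathbb E\sum_vg(r_v)\ge(1-\eta)\Gamma$. Apply Lemma 3, average over $S$ and $X_S$, and use $(1-\eta)^2/(1+\eta)\ge1-3\eta$. □

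The dependence on $D$ is necessary, up to a factor $\log k$.

**EXAMPLE 6.** *Let $G$ be complete. Split the records into $n/2$ fixed pairs, and give each pair an independent uniform label. Then $\Gamma=0$ and $D\le(n/2)\ln k$. Lemma 3, applied to the pairs with $K=0$ and $\eta\to0$, shows that $\mathrm{no}(\pi)\ge n(k-1)/4-k^2/2$.*

## 5. ALGORITHMS

### 5.1 Forecast Priority Querying

Let $C_{<t}$ be the clustering of the first $t-1$ records. A *forecaster* $f$ maps $C_{<t}$ to nonnegative numbers $f_t(c)$, one for each cluster $c$ of $C_{<t}$ and one for "new", with sum at most 1. It may be randomized. Let $y_t$ be the placement of $t$ relative to $C_{<t}$. The *regret* of $f$ under $\mu$ is
$$R=\mathbb E\sum_t\ln\frac1{f_t(y_t)}-\Lambda .$$
The expected sum is at least $H(C)$. Hence $R\ge D$, with equality for the exact posterior.

Call a cluster *compatible* with $t$ if all its records are adjacent to $t$ in $G$. Our strategy is the node priority strategy of [16], with forecasts in place of the input probabilities.

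**Algorithm 1** $\pi_f$

```
1: for t = 1 to n do
2:    compute f_t from the clustering of records 1, ..., t-1
3:    for each cluster c compatible with t, by decreasing f_t(c) do
4:       compare t with one record of c
5:       if YES then add t to c and break
6:    if t was not added then open the cluster {t}
```

Whatever the forecasts are, $\pi_f$ is correct and asks at most $n\kappa$ questions. We first bound the price of guessing in the wrong order.

**LEMMA 7.** *Let $q$ be a probability vector on $[k]$, and let $\phi\ge0$ have sum at most 1. Order $[k]$ by decreasing $\phi$, breaking ties arbitrarily. For $\eta\in(0,1]$,*
$$\sum_{a\text{ before }b}q(b)\le(1+\eta)g(q)+\frac{4k}{\eta}\sum_aq(a)\ln\frac{q(a)}{\phi(a)} .$$

PROOF. Let $\delta_a=|\sqrt{q(a)}-\sqrt{\phi(a)}|$. If $a$ is before $b$, then $\phi(b)\le\phi(a)$, so
$$\sqrt{q(b)}\le\sqrt{\min\{q(a),q(b)\}}+\delta_a+\delta_b .$$
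Squaring gives $q(b)\le(1+\eta)\min\{q(a),q(b)\}+\frac4\eta(\delta_a^2+\delta_b^2)$. Sum over all pairs. The inequality $\ln x\ge1-1/x$ finishes the proof, since
$$\sum_aq(a)\ln\frac{q(a)}{\phi(a)}\ge2-2\sum_a\sqrt{q(a)\phi(a)}\ge\sum_a\delta_a^2.\qquad\square$$

**LEMMA 8.** *For every prior with at most $k$ clusters and every $\eta\in(0,1]$,*
$$\mathrm{no}(\pi_f)\le(1+\eta)(\Gamma+k^2)+\frac{4k(R+k\ln k)}{\eta}+\frac{k^2}2 .$$

PROOF. Label the clusters as in Section 4.1. Let $\phi_t(a)=f_t(c)$ if $a$ is the label of a cluster $c$ of $C_{<t}$, and let $\phi_t(a)=f_t(\mathrm{new})/k$ otherwise. Order the labels by decreasing $\phi_t$, consistently with the algorithm's order.

The records that open clusters receive at most $k^2/2$ NO answers in total. Any other record $t$ receives at most as many as there are labels before $X_t$. Given $X_{-t}$ and the forecaster's randomness, $\phi_t$ is fixed and $X_t$ has law $q_t$. The expected number of labels before $X_t$ is therefore bounded by Lemma 7.

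By Lemma 2, the guesswork terms sum to at most $\Gamma+k^2$ in expectation. At most $k$ records open a cluster, so the divergence terms sum to
$$\mathbb E\sum_t\ln\frac1{\phi_t(X_t)}-\sum_tH(X_t\mid X_{-t})\le(R+\Lambda+k\ln k)-\Lambda.\qquad\square$$

Combining the two bounds gives our general theorem.

**THEOREM 9.** *Let $\mu$ be any prior with at most $k$ clusters. Let $f$ be any forecaster, with regret $R$, and put $\rho=R+k\ln(2k)$. For every $\varepsilon\in(0,1]$,*
$$\mathrm{cost}(\pi_f)\le(1+\varepsilon)\,\mathrm{OPT}(\mu)+O(k\rho/\varepsilon^2),$$
$$\big|\mathrm{OPT}(\mu)-(n-\mathbb E\kappa+\Gamma)\big|\le\varepsilon\Gamma+O(k\rho/\varepsilon^2).$$
*The implied constants are absolute. In the second bound one may take $R=D$.*

PROOF. By Lemma 4, $0\le D+k\ln k\le R+k\ln k$. In particular $k^2=O(k\rho)$. Apply Theorem 5 and Lemma 8 with $\eta=\varepsilon/7$. Their error terms are $O(k\rho/\varepsilon^2)$, and $(1+\eta)/(1-3\eta)\le1+\varepsilon$. Adding the $n-\mathbb E\kappa$ YES answers gives both bounds. □

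### 5.2 A Polynomial-Time Forecaster

We now return to the prior $\mathbf Q$. Its sequential posterior is hard to compute, but its leave-one-out posterior is a multiclass logistic model. Regret is measured against the latter, so it is enough to learn this model online.

Let $B=\max_{uv\in E}|w_{uv}|$. A *score matrix* is an $n\times n$ matrix $W$ with

- $W_{uv}=w_{uv}$ for $uv\in E$;
- $W_{vv}\ge0$ for all $v$;
- $W_{uv}\le-2nB-2\ln n$ for distinct nonadjacent $u,v$.

A *feature matrix* is a matrix $F\in\mathbb R^{n\times m}$ such that $FA$ is a score matrix for some $A$ of spectral norm $\|A\|\le1$. The algorithm needs $F$ but not $A$. Every instance has a score matrix of polynomial norm, and we may always take $F=W$.

The *effective dimension* of $F$ is
$$d(F)=\min_{s\in[n]}\Big(\frac ns+\ln\det(I+sF^{\top}F)\Big).$$
If $F$ has rank $r$, taking $s=n$ gives $d(F)\le1+r\ln(1+n\|F\|^2)$. Low rank is not required. For example, $d(F)=o(n)$ whenever the squared entries of $F$ sum to $o(n)$.

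Number the clusters in order of appearance. Say that record $t$ *joins* if $y_t\ne\mathrm{new}$. For $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_a\in\mathbb R^m$, and for $a\le\kappa(C_{<t})$, define
$$\sigma^\theta_t(a)=\frac{\exp((F\theta_a)_t)}{\sum_{b\le\kappa(C_{<t})}\exp((F\theta_b)_t)},\qquad \ell_t(\theta)=\sum_{u<t,\ u\text{ joins}}\ln\frac1{\sigma_u^\theta(y_u)} .$$
Write $\ell=\ell_{n+1}$. Let $s$ attain the minimum in $d(F)$, and let $\gamma$ be the law under which the $\theta_a$ are independent $\mathcal N(0,sI)$. Let $p_t$ be the mean of $\sigma_t^\theta$ under the law proportional to $e^{-\ell_t}\gamma$.

**Algorithm 2** The forecast $f_t$

```
1: estimate p_t by a probability vector p', accurate to 1/n^2 in
   every coordinate with probability at least 1 - 1/n^2
2: f_t(new) = 1/n
3: f_t(a) = (p'(a) + 1/n^2) (n-1)/(n+1)   for each existing cluster a
```

Let $\pi_{learn}$ be Algorithm 1 with this forecaster. It does not depend on $k$ or $\varepsilon$.

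**Running time.** We use the following result of Dalalyan [4, Corollary 1]. Suppose that $\Psi$ is $m_0$-strongly convex with $M_0$-Lipschitz gradient. Started from a Gaussian at the minimizer, the Langevin algorithm samples the density proportional to $e^{-\Psi}$ within total variation $\delta$. Its number of steps is polynomial in the dimension, $M_0/m_0$ and $1/\delta$.

For us, $\Psi(\theta)=\|\theta\|^2/(2s)+\ell_t(\theta)$. The Hessian of log-sum-exp lies between $0$ and $I$, so $M_0/m_0\le1+n\|F\|^2$. Gradient descent finds the minimizer to the required accuracy. By Hoeffding's inequality, line 1 is implemented by averaging $\sigma_t^\theta$ over $O(n^4\log n)$ samples with $\delta=1/(2n^2)$. Thus $\pi_{learn}$ runs in time polynomial in $n$, $m$ and $\|F\|$.

**Regret.** Let $\mathbf Q_k$ be $\mathbf Q$ conditioned on $\kappa=k$.

**LEMMA 10.** *Let $C\in L(G)$ have $k$ clusters. Let $z_t$ be the $\mathbf Q_k$-probability of the true placement of $t$ given $C_{-t}$. There are vectors $\theta_1^*,\dots,\theta_k^*$ with $\sum_a\|\theta_a^*\|^2\le n$ and $\ell(\theta^*)\le1+\sum_t\ln(1/z_t)$.*

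PROOF. Let $W=FA$, and let $\theta_a^*=A\mathbf 1_{c_a}$, where $c_a$ is the $a$-th cluster of $C$. The norm bound follows from $\|A\|\le1$.

Fix a record $t$ that joins cluster $y$. Put
$$h_a=(F\theta^*_a)_t=\sum_{u\in c_a}W_{tu},\qquad h'=h_y-W_{tt}\le h_y .$$
The clustering $C_{-t}$ still has $k$ clusters, so "new" has probability zero under $\mathbf Q_k$. By the formula for $\mathbf Q$,
$$1/z_t=1+\sum_{a\ne y,\ c_a\text{ compatible with }t}e^{h_a-h'} .$$
For an incompatible cluster we have $h_a\le-nB-2\ln n$, while $h'\ge-nB$. Hence $e^{h_a-h'}\le n^{-2}$, and
$$\frac1{\sigma_t^{\theta^*}(y)}\le1+\sum_{a\ne y}e^{h_a-h'}\le\frac1{z_t}+\frac1n\le\frac{1+1/n}{z_t}.$$
Take logarithms and sum over the joining records. The terms $\ln(1/z_t)$ of the other records are nonnegative. □

**LEMMA 11.** *Under $\mathbf Q_k$, Algorithm 2 has regret at most $\frac k2d(F)+k\ln n+O(1)$.*

PROOF. We use the Gaussian mixture argument of Kakade and Ng [9]. Fix $C$. The product of $p_t(y_t)$ over the joining records telescopes to $\mathbb E_\gamma e^{-\ell}$, and $\ell$ depends only on $\theta_1,\dots,\theta_k$.

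Let $\Sigma=(I/s+F^\top F)^{-1}$. Let $\gamma'$ be $\gamma$ with the law of $\theta_a$ replaced by $\mathcal N(\theta_a^*,\Sigma)$ for each $a\le k$. Taylor's theorem and the Hessian bound give
$$\mathbb E_{\gamma'}\ell\le\ell(\theta^*)+\tfrac k2\operatorname{tr}(F^\top F\Sigma).$$
The formula for the divergence of Gaussians gives
$$\mathrm{KL}(\gamma'\|\gamma)\le\tfrac n{2s}+\tfrac k2\big(\operatorname{tr}(\Sigma)/s-m+\ln\det(I+sF^\top F)\big).$$
Since $\operatorname{tr}(F^\top F\Sigma)+\operatorname{tr}(\Sigma)/s=m$, inequality (1) with $Y=-\ell$ yields
$$\sum_{t\text{ joins}}\ln\frac1{p_t(y_t)}\le\mathbb E_{\gamma'}\ell+\mathrm{KL}(\gamma'\|\gamma)\le\ell(\theta^*)+\tfrac k2d(F).$$

It remains to pass from $p_t$ to $f_t$. The $k$ records that open clusters contribute $k\ln n$. When line 1 succeeds, $f_t(a)\ge\frac{n-1}{n+1}p_t(a)$, which adds $O(1)$ over all records. When it fails, we still have $f_t(a)\ge1/(3n^2)$, so failures add $O(1)$ in expectation. Finally, Lemma 10 gives $\mathbb E\,\ell(\theta^*)\le1+\Lambda$, with $\Lambda$ taken for $\mathbf Q_k$. □

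We now obtain our main result.

**THEOREM 12.** *For every CROWD-CC instance, every feature matrix $F$ and every $\varepsilon\in(0,1]$,*
$$\mathrm{cost}(\pi_{learn})\le(1+\varepsilon)\,\mathrm{OPT}(\mathbf Q)+O\Big(\frac{\mathbb E[\kappa^2]\,(d(F)+\log n)}{\varepsilon^2}\Big).$$

PROOF. By Theorem 9 and Lemma 11, the cost under $\mathbf Q_k$ is at most $(1+\varepsilon)\mathrm{OPT}(\mathbf Q_k)+O(k^2(d(F)+\log n)/\varepsilon^2)$. Average over $k$. The optimal strategy for $\mathbf Q$ is also a strategy for each $\mathbf Q_k$, so the average of $\mathrm{OPT}(\mathbf Q_k)$ is at most $\mathrm{OPT}(\mathbf Q)$. □

**COROLLARY 13.** *Let $G$ be complete, and suppose we are given a feature matrix of rank at most $r$, with $r\ge1$, and of norm $n^{O(1)}$. Then $\pi_{learn}$ is a polynomial-time $O(r\log n)$-approximation. Its ratio is $1+o(1)$ if $\mathbb E[\kappa^2]\,r\log n=o(n)$.*

PROOF. We have $d(F)=O(r\log n)$. By (F1) and (F2), every strategy asks at least $n-\kappa+\binom\kappa2\ge\max\{n-1,\kappa^2/4\}$ questions. Take $\varepsilon=1$ for the first claim. Let $\varepsilon\to0$ slowly for the second. □

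### 5.3 Comparison with Earlier Strategies

Low rank does not by itself help the earlier strategies. We make Example 1 precise.

**EXAMPLE 14.** *Take $k$ groups of $k^3$ ordinary records, together with $k$ generic records, so that $n=k^4+k$. Let the log-odds be $n^2$ within a group and $2n^2$ between a generic and an ordinary record. Let them be $-n^4$ for all other pairs. With diagonal $n^2$, the score matrix has rank at most $2k$.*

*The most likely clusterings are the $k!$ that keep each group whole and give it one generic record. All others together have probability at most $n^ne^{-n^2}$. Connecting the groups first costs $n+O(k^2)$ in total. By Corollary 13, $\pi_{learn}$ costs $(1+o(1))n$.*

*The decreasing-probability strategy and the node priority strategy of [16] both compare each ordinary record with the generic records first, in a fixed order. The correct one is uniformly random, so both cost $\Omega(nk)$. For the random strategy, an $O(1/k)$ fraction of the unresolved pairs are positive until $n/2$ merges or $nk$ questions have been made. It also costs $\Omega(nk)$.*

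## 6. RANDOM DATABASES

We next consider databases sampled from a population. A *source* is a random clustering of $\{1,2,\dots\}$ together with observed data on records and pairs, such as attributes, scores and candidate edges. Clusters are cliques of the candidate graph. We assume only that the joint law is invariant under finite permutations of the records, and that a given pair is a candidate with positive probability.

Let $Z_t$ be the data on the first $t$ records. Let $T(t)$ be the optimal expected cost of resolving these records, for a strategy that sees $Z_t$ and knows the source. Let $\pi_{post}$ be Algorithm 1 with $f_t$ equal to the law of $y_t$ given $Z_t$ and $C_{<t}$. Let $A(n)$ be its expected cost on $n$ records.

**LEMMA 15.** *Let $\pi$ be a deterministic strategy. For each record $v$, there is an order of the clusters of $C_{-v}$ compatible with $v$, determined by $\pi$ and $C_{-v}$, with the following property. If placing $v$ in this order takes $I_v$ questions, then $\sum_vI_v$ is at most twice the number of questions that $\pi$ asks on $C$.*

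PROOF. Run $\pi$ on the clustering formed by $C_{-v}$ and the singleton $\{v\}$. By (F2), it compares $v$ with every compatible cluster. Order these clusters by their first comparison with $v$. This run agrees with the run on $C$ until the latter receives a YES involving $v$. Hence $\pi$ asks at least $I_v$ questions involving $v$ on $C$. Each question involves two records. □

**THEOREM 16.** *For every source,*
$$A(n)\le2\sum_{t\le n}\frac{T(t)}t\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{A(n)}{T(n)}\le2 .$$
*If the source has at most $k$ clusters for some constant $k$, then $A(n)/T(n)\to1$.*

PROOF. Apply Lemma 15 to an optimal strategy for the first $t$ records. Given $Z_t$ and $C_{-v}$, decreasing posterior probability is the best order in which to place $v$. By symmetry, the expected cost of that order equals the expected cost of step $t$ of $\pi_{post}$. So this step costs at most $2T(t)/t$, which proves the first bound.

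By (F1) and (F2), each candidate pair of the form $\{2i-1,2i\}$ contains a record that occurs in some question. Hence $T(n)=\Omega(n)$. Fix $\beta\in(0,1)$. The sequence $T(n)/n^\beta$ is unbounded, so infinitely many $n$ satisfy $T(t)\le T(n)(t/n)^\beta$ for all $t\le n$. For these $n$, the first bound gives $A(n)\le2T(n)/\beta$. Letting $\beta\to1$ proves the second bound.

For the last claim, let $h_t=H(y_t\mid C_{<t},Z_t)$. Conditioning on $Z_n$ gives a prior on $n$ records. By symmetry, the regret of our forecaster, averaged over $Z_n$, is $\sum_{t\le n}h_t-nh_n$.

Label the clusters of the source at random from $[k]$, and let $h_t'=H(X_t\mid X_{<t},Z_t)$. This sequence is nonincreasing, by symmetry and because conditioning reduces entropy. The description in Lemma 2 gives
$$0\le h_t'-h_t\le\Pr[y_t=\mathrm{new}]\ln k\le(k/t)\ln k .$$
So $h_t$ converges, and the average regret is $o(n)$. Averaging Theorem 9 over $Z_n$ gives $A(n)\le(1+\varepsilon)T(n)+o(n)$ for each fixed $\varepsilon$. □

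## 7. RELATED WORK

Wang et al. [17] studied question ordering with transitivity. The closest work to ours is Vesdapunt et al. [16], from which we take the problem, facts (F1) and (F2), and the record-by-record form of Algorithm 1.

Later analyses mostly change the model. Firmani et al. [6] study progressive recall. Mazumdar and Saha [12, 13] draw each score independently from one of two distributions, and determine the query complexity within a factor $O(\log n)$. Ashtiani et al. [1] assume a geometric margin. Lutz et al. [10] work without scores. They characterize the optimal strategies for the uniform prior and analyze insertion for independent, identically distributed labels. Our bounds allow arbitrary scores and correlations, and compare against the optimal strategy for the given prior.

The general greedy rule for decision trees has ratio $O(\log(1/\mu_{\min}))$, where $\mu_{\min}$ is the least prior probability [5]. On a complete graph this is no better than the $O(n)$ ratio that every nonredundant strategy achieves [16].

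Several of our tools come from elsewhere. Guesswork is due to Massey [11]. Conditioning on random coordinates under small dual total correlation appears in Austin [2]. Tracking two-colored components is standard for the majority problem [14]. The quantity $\Lambda$ is an expected negative log pseudo-likelihood in the sense of Besag [3]. Bayesian mixtures for logistic prediction were analyzed by Kakade and Ng [9] and, for many classes, by Foster et al. [7]. The first bound of Theorem 16 is a backward analysis [15].

## 8. EXTENSIONS

**Wrong probabilities.** The strategy $\pi_{learn}$ uses the probabilities only through $F$. If $W$ is a score matrix, then $-W$ is a feature matrix of the same effective dimension. So replacing every $p$ by $1-p$, the adversarial case in the experiments of [16], leaves Theorem 12 unchanged. Similarly, suppose that $W=UMU^\top$ for known embeddings $U$ and an unknown matrix $M$. Then $F=\lambda U$ is a feature matrix for any $\lambda\ge\|MU^\top\|$. The embeddings and a norm bound therefore suffice.

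**No prior.** Fix a database and its true clustering, with $k$ clusters. Let $\Pi$ be a finite set of deterministic algorithms, each of which gives a strategy on every subset of the records. Let $T_\pi(t)$ be the average cost of $\pi$ on a uniformly random set of $t$ records.

**THEOREM 17.** *For every $\varepsilon\in(0,1]$ there is a strategy whose expected cost, for every true clustering, is at most*
$$(2+2\varepsilon)\min_{\pi\in\Pi}\sum_{t\le n}\frac{T_\pi(t)}t+O\Big(\frac{k\ln|\Pi|}\varepsilon\Big).$$

PROOF. Insert the records in random order. At step $t$, each $\pi$ proposes the order of Lemma 15, whose expected cost is at most $2T_\pi(t)/t$. Once the record is placed, the cost of every proposal is known, and it is at most the current number of clusters.

Choose among the proposals by Hedge. For losses in $[0,K]$, its expected loss is at most $1+\varepsilon$ times that of any fixed proposer, plus $2K\ln|\Pi|/\varepsilon$ [8]. Start with $K=1$, and restart with $K$ doubled whenever the number of clusters exceeds $K$. The values of $K$ sum to $O(k)$. □

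## 9. CONCLUSION

We showed that, up to a factor $1+\varepsilon$ and an additive regret term, the optimal cost of crowdsourced ER is the number of merges plus the leave-one-out guesswork. Inserting records by online forecasts attains this cost. For embedding-based scores, this gives a polynomial-time strategy whose ratio is independent of the number of entities and tends to 1 when $k^2r\log n=o(n)$.

The additive term in Theorem 12 can dominate when the scores have large effective dimension, as can happen with an unstructured sparse candidate graph. We claim no improved ratio in that case. Our results are theoretical, and the sampler in Algorithm 2 would need to be much faster for production use.
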